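# Matrix Completion under Arbitrary Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy matrix completion when the chance of observing an entry may depend, in any unknown way, on the noisy values of the observed entries. This is missingness at random in Rubin's sense. We assume only that the observed set contains an unlabeled uniform sample with at least $m$ entries per row and column on average. No order of observation is recorded. We give a polynomial-time estimator that recovers incoherent matrices of bounded rank at the minimax rate $1/m$, up to logarithms, with no condition on the singular values. It uses model-free weights that are deliberately left partly unbalanced. We determine the optimal trade-off between the imbalance of such weights and their correlation with the noise. As a consequence, the minimax error for the average entry over a max-norm ball is $m^{-1/4}$ up to logarithms, although $m^{-1/2}$ is attainable once the order of observation is known.

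## 1 Introduction

Matrix completion asks for the recovery of a large, nearly low-rank matrix from noisy observations of some of its entries. Its theory began with uniform sampling (Candès and Recht, 2009; Koltchinskii et al., 2011). In many applications, however, what is observed next depends on what has been observed so far. A recommender reacts to earlier ratings, a questionnaire branches on earlier answers, and a physician orders tests after reading earlier results. Often the analyst receives only the final table. Such data are *missing at random* (MAR) in the sense of Rubin (1976). Non-monotone MAR mechanisms are hard to model even in low dimensions (Robins and Gill, 1997).

Work beyond uniform sampling falls into two groups. In the first, the observation pattern is independent of the noise. Its probabilities may be left unadjusted (Klopp, 2014; Cai and Zhou, 2016) or modeled (Negahban and Wainwright, 2012; Chen et al., 2026). Our starting point is Wang et al. (2021), who avoid modeling by choosing weights that minimize a spectral measure of imbalance. Related reweighting methods for semi-random patterns (Cheng and Ge, 2018; Kelner et al., 2024) treat noiseless data or give errors proportional to the size of the noise.

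The second group allows feedback and uses its time structure. Duan et al. (2024) work with a known policy. Dwivedi et al. (2022) allow an unknown policy acting column by column, and obtain entrywise squared errors of order $n_2^{-1/2}$ for finitely many row types. For linear models, Deshpande et al. (2018) construct weights online, and Khamaru et al. (2021) and Lin et al. (2023) study the cost of adaptivity. A recent preprint (arXiv:2612.49703) compares discrete adaptive logs with their histograms. We know of no polynomial-time guarantee that averages out the noise under general MAR with highly non-uniform sampling.

We obtain such guarantees. There are three contributions.

First, we construct weights whose imbalance is at most a chosen level $\eta$ and whose correlation with the noise is about $1/(\eta\sqrt m)$, under every MAR mechanism. This trade-off is optimal up to logarithms. In particular, minimizing the imbalance can leave an error that decays only logarithmically.

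Second, we recover incoherent matrices of bounded rank at the minimax rate, up to logarithms, in polynomial time. The proof uses neither martingales nor sample splitting, since general MAR supports neither.

Third, we prove that the average entry cannot be debiased under MAR. The obstruction is the loss of the order of observation.

The table summarizes the rates, with logarithms omitted and the other parameters held fixed.

| Target | Class | Minimax under MAR | Our polynomial-time rate | Order recorded |
|---|---|---|---|---|
| Matrix, squared error | bounded rank | $m^{-1}$ | $m^{-1}$ | |
| Matrix, squared error | max-norm ball | $m^{-1/2}$ | $m^{-1/3}$ | |
| Average, absolute error | bounded rank | $m^{-1/2}$ | $m^{-1/2}$ | at most $m^{-1}$ |
| Average, absolute error | max-norm ball | $m^{-1/4}$ | $m^{-1/4}$ | at most $m^{-1/2}$ |

## 2 Background

### 2.1 Notation

For $n_1\times n_2$ matrices, put $n=n_1+n_2$, $N=n_1n_2$ and $L=\log n$. The spectral, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The entrywise product is $\circ$, scalar functions act entrywise, and $J$ is the all-ones matrix. The letters $C,c$ denote positive absolute constants that may change.

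We use averages in place of sums:
$$[B,D]=N^{-1}\sum_{i,j}B_{ij}D_{ij},\qquad |B|=[B,B]^{1/2}.$$
Inner products of vectors, the norms $|x|_q$, and the action $(Bv)_i=n_2^{-1}\sum_jB_{ij}v_j$ are also averaged. Factorizations $GH^\top$ have their usual meaning. For a factor $G$ with rows $G_i$, let $|G|_q$ be the $q$-norm of the vector of Euclidean lengths $\|G_i\|$. Then
$$\|B\|_{\max}=\min_{B=GH^\top}|G|_\infty|H|_\infty,\qquad \|B\|_{(4)}=\min_{B=GH^\top}|G|_4|H|_4 .$$
Both are norms with semidefinite representations. The second is of the local max-norm type of Foygel et al. (2012). We have $|B|\le\|B\|_{(4)}\le\|B\|_{\max}$.

### 2.2 Setup

Let $Y=A_\star+\epsilon$ with $A_\star$ fixed. We observe a binary mask $T$ and $T\circ Y$. Three conditions are imposed.

* **Noise.** The $\epsilon_{ij}$ are independent, and $\mathsf E e^{s\epsilon_{ij}}\le e^{s^2\tau^2/2}$ for all real $s$.
* **MAR.** For each mask $t$, the function $q_t(y)=\Pr(T=t\mid Y=y)$ depends on $y$ only through $t\circ y$.
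* **Positivity.** The mask can be coupled with a mask $T^0\le T$ whose entries are independent Bernoulli$(p)$ variables.

The functions $q_t$ are unknown and may depend on $A_\star$. The mask $T^0$ is unobserved and need not be independent of $\epsilon$. The floor $p$ and the bound $\tau>0$ are known. We write $m=p(n_1\wedge n_2)$ and assume $m\ge C_0L$ for a large absolute constant $C_0$.

### 2.3 Independence Versus Feedback

The model of Wang et al. (2021) is the special case in which the $T_{ij}$ are independent of each other and of $\epsilon$, with probabilities at least $p$.

A second special case is a *sequential mechanism*. It visits each entry once, in a possibly random and adaptive order. It observes the current entry with a probability of at least $p$, which may depend on the values already seen and on its own randomness. MAR holds because each trajectory consults only observed values. Positivity follows by deciding each entry with its own uniform random variable. General MAR mechanisms need not be sequential (Robins and Gill, 1997).

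The MAR condition cannot simply be dropped. Suppose $Y_{ij}=\pm1$ has mean $1/3$, and the values $+1$ and $-1$ are observed with probabilities $p$ and $2p$. The data then have the same law as in the mirror-image model, whose mean is $-1/3$.

## 3 Empirical Risk Balancing under Feedback

### 3.1 Full Balancing and its Drawback

Weight matrices $W\ge0$ will always vanish off the mask. Define the weighted risk and the imbalance by
$$\widehat R_W(A)=[W,(Y-A)^{\circ2}],\qquad \operatorname{imb}(W)=\|W-J\|/\sqrt N .$$
Since $\|B\|_*\le\sqrt N\|B\|_{\max}$ and the max norm is submultiplicative under $\circ$,
$$|[W-J,B\circ D]|\le\operatorname{imb}(W)\,\|B\|_{\max}\|D\|_{\max}.\tag{1}$$
For $B=D$ this is contained in Lemma 1 of Wang et al. (2021), and it motivates minimizing the imbalance.

Their analysis conditions on $T$, after which the weights are fixed and the noise is centered. Under MAR the mask can encode the noise. Weights computed from the mask alone can therefore be strongly correlated with it.

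### 3.2 Simple Weights

We limit how much of the mask the weights can express. Let $\phi(x)=\min(1,e^x)$. Call $W$ **$R$-simple** if
$$W=p^{-1}\,T\circ\phi(F),\qquad \operatorname{rank}F\le R,\quad \|F\|_\infty\le n^3 .$$
This restricts only our weights and assumes nothing about the mechanism. Let $\mathcal P$ be the set of $W$ with $0\le W\le T/p$ whose row and column averages are all at most 2.

**Lemma 1.** Put $\kappa_R=C\tau\sqrt{RL/m}$. With probability at least $1-1/(2n)$, the following hold for every $R\ge1$ and every average $W$ of $R$-simple matrices.

(a) For every $D$ of rank at most $R$,
$$|[W\circ D,\epsilon]|\le\kappa_R\big([W,D^{\circ2}]^{1/2}+|D|\big).\tag{2}$$

(b) If $W\in\mathcal P$, then (2) holds for $D$ of any rank after adding $4\|D\|_{(4)}/\sqrt R$ inside the parentheses.

The bound does not depend on how many simple matrices are averaged. It therefore suffices to find one simple matrix for each test of balance, and then to average.

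### 3.3 Computation

Fix $\eta\in[\sqrt{L/m},1]$. A *test set* $\mathcal X$ is a compact, convex, symmetric set whose members are given in the form $X'+X''$, with
$$\|X'\|_*\le\sqrt N,\qquad \operatorname{rank}X''\le\eta^{-2},\qquad \|X''\|_\infty\le n .$$
The basic example is $\mathcal X_0=\{X:\|X\|_*\le\sqrt N\}$, for which $\sup_{X\in\mathcal X_0}[W-J,X]=\operatorname{imb}(W)$.

**Algorithm 1.** Start from $X_1=0$ and repeat the following for $t=1,\dots,k$.

1. Write $X_t'=GH^\top$ with $|G|_2,|H|_2\le1$. By random projection (Fact 1), find a matrix of rank at most $CL/\eta^2$ whose $(i,j)$ entry is within $\eta\|G_i\|\|H_j\|$ of that of $X_t'$. Add $X_t''$ and call the sum $\widetilde X_t$.
2. Let $W_t$ maximize the concave function $[W,\widetilde X_t]+(\eta/L)[W,J-\log(pW)]$ over $\mathcal P$, with $0\log0=0$.
3. Obtain $X_{t+1}$ from $X_t$ by a step in the direction $J-W_t$, followed by projection onto $\mathcal X$.

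The output is $\widehat W=k^{-1}\sum_tW_t$.

We choose the step size and $k=\operatorname{poly}(n)$ so that the average regret in Fact 2 is at most $\eta$. This is the standard way to solve a game by regret minimization (Freund and Schapire, 1999). Step 1 has a statistical purpose: it makes each response simple. Throughout, singular value decompositions and explicit convex programs are treated as exact polynomial-time operations.

## 4 Estimation of $A_\star$

Over a max-norm ball, we minimize $\widehat R_{\widehat W}$ using the test set $\mathcal X_0$. The fast rate for low-rank matrices requires more, because $\eta$ must not shrink as $m$ grows. We therefore adapt the test set to the current estimate, so that the balancing error is a small fraction of the current squared error.

Let $r$, $\nu$ and $\alpha$ be the bounds on rank, incoherence and size in Assumption 2 below. For a small constant $c_1$ and a large constant $C_1$, put
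$$\eta=c_1\nu^{-22},\qquad \rho_*=C_1\nu^{27}\tau L/\sqrt m .$$

**Algorithm 2.** Start from $B=0$ and $\rho=\alpha$. While $\rho\ge\rho_*$, do the following.

1. Compute the top $r$ singular triples $(s_l,\hat u_l,\hat v_l)$ of $B$, with $|\hat u_l|_2=|\hat v_l|_2=1$. Clip the entries of $\hat u_l,\hat v_l$ to $[-\sqrt\nu,\sqrt\nu]$ to obtain $\bar u_l,\bar v_l$. Put $\delta_l=\rho/(s_l+\rho)$ and $B_0=\sum_ls_l\bar u_l\bar v_l^\top$.
2. Run Algorithm 1 with the test set of all matrices
$$X'+\nu^{-3}\sum_{l,l'\le r}\Big\{y_{ll'}(\bar v_l\circ\bar v_{l'})^\top+(\bar u_l\circ\bar u_{l'})z_{ll'}^\top\Big\},\tag{3}$$
where $\|X'\|_*\le\sqrt N$, $|y_{ll'}|_1,|z_{ll'}|_1\le1$ and $|y_{ll'}|_2,|z_{ll'}|_2\le1/(\delta_l\vee\delta_{l'})$.
3. Let $\mathcal D$ be the convex set of all matrices
$$\sum_{l\le r}h_l\bar v_l^\top+\sum_{l\le r}\bar u_lg_l^\top+Z,\tag{4}$$
where $|h_l|_2,|g_l|_2\le1$, $|h_l|_\infty,|g_l|_\infty\le1/\delta_l$ and $\|Z\|_{(4)}\le1$.
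4. Replace $B$ by a minimizer of $\widehat R_{\widehat W}$ over $B_0+8\nu^3\rho\,\mathcal D$, and halve $\rho$.

The output $\widehat A$ is the final $B$.

## 5 Theoretical Properties

We use two assumptions. The second is needed only for the low-rank results.

**Assumption 1.** The conditions of Section 2.2 hold.

**Assumption 2.** The matrix $A_\star=\sum_k\sigma_ku_kv_k^\top$ has rank at most $r$, and $|A_\star|\le\alpha$. Its singular vectors, normalized by $|u_k|_2=|v_k|_2=1$, satisfy $\sum_ku_k(i)^2\le\nu$ and $\sum_kv_k(j)^2\le\nu$ for all $i,j$, where $\nu\ge r$.

In the usual notation for incoherence, $\nu=\mu r$. Let $\eta_0=C\sqrt{L/m}$, with the constant from Lemma S1. We first state the guarantee for the weights.

**Theorem 1.** Suppose Assumption 1 holds and $\eta_0\le\eta\le1$. Let $\widehat W$ be the output of Algorithm 1 with test set $\mathcal X_0$. With probability at least $1-1/n$,
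$$\operatorname{imb}(\widehat W)\le9\eta,\qquad \sup_{\|D\|_{\max}\le1}|[\widehat W\circ D,\epsilon]|\le\frac{C\tau L}{\eta\sqrt m}.$$

Our main recovery result is the following.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $m\ge C\nu^{44}L$. Algorithm 2 runs in expected time polynomial in $n$ and $\log(2+\alpha/\tau)$. With probability at least $1-1/n$,
$$\frac{\|\widehat A-A_\star\|_F^2}{n_1n_2}\le C\nu^{54}\,\frac{\tau^2\log^2n}{p\,(n_1\wedge n_2)} .$$

The order $\tau^2/m$ cannot be improved even under uniform sampling (Koltchinskii et al., 2011). Thus, for bounded $\nu$, an arbitrary MAR mechanism costs at most a factor $\log^2n$. The bound involves no condition number, signal strength or upper bound on the observation probabilities. For noiseless data, $\tau$ may be taken arbitrarily small. We have not optimized the powers of $\nu$, and do not claim optimality when the rank grows polynomially.

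We next turn to the class studied by Wang et al. (2021).

**Theorem 3.** Suppose Assumption 1 holds and $\|A_\star\|_{\max}\le\beta$. Let $\widehat W$ be as in Theorem 1. With probability at least $1-1/n$, the following hold.

(i) For all $Q$ with $\|Q\|_{\max}\le1$,
$$\big|[\widehat W\circ Q,Y]-[Q,A_\star]\big|\le9\eta\beta+\frac{C\tau L}{\eta\sqrt m}.$$

(ii) Every minimizer $\widehat A$ of $\widehat R_{\widehat W}$ over $\{\|A\|_{\max}\le\beta\}$ satisfies
$$|\widehat A-A_\star|^2\le C\Big(\eta\beta^2+\frac{\tau^2L^2}{\eta^2m}\Big).$$

(iii) An estimator $\check A$ based on exhaustive search satisfies $|\check A-A_\star|^2\le C(\beta^2+\tau^2)L/\sqrt m$.

Part (i) covers the average $\theta=[J,A_\star]$ and, at the same time, the normalized totals of all submatrices. Optimizing $\eta$ gives the error $C\sqrt{\beta\tau L}\,m^{-1/4}$, provided the optimizer lies in $[\eta_0,1]$.

For $\beta\asymp\tau$, part (iii) matches the lower bound in Theorem 3 of Wang et al. (2021) up to a logarithm. Part (ii) gives only $m^{-1/3}$. We leave open whether polynomial time can reach $m^{-1/2}$ for this class.

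We now give the lower bound.

**Theorem 4.** Let the noise be $\mathcal N(0,\tau^2)$, with $p\le1/3$ and $m\ge C_0L$. Let $R$ be an integer with $1\le R\le m/(2L)$, and let
$$0<a\le\frac{\tau}{40}\sqrt{\frac R{mL}} .$$
For every estimator $\hat\theta(T,T\circ Y)$, there are a matrix $A_\star$ and a sequential mechanism with probabilities in $\{p,3p\}$ such that
$$\Pr\big(|\hat\theta-\theta|\ge a/20\big)\ge1/3 .$$
The matrix has rank at most $R$ and max norm at most $a\sqrt R$. For $R=1$ it equals $au\mathbf 1^\top$ for a sign vector $u$.

Taking $R=1$ gives the lower bound $c\tau/\sqrt{mL}$ with $\nu=1$. The plug-in estimator from Theorem 2 is therefore optimal up to logarithms.

For the max-norm ball, suppose $(mL)^{-1/2}\le\beta/\tau\le c\sqrt m/L^{3/2}$. Taking $R=\lceil40\beta\sqrt{mL}/\tau\rceil$ and $a=\beta/\sqrt R$ gives the lower bound
$$c\sqrt{\beta\tau}\,(mL)^{-1/4}.$$
This matches Theorem 3(i) in $m$, $\beta$ and $\tau$. The trade-off in Theorem 1 is also optimal.

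**Corollary 1.** In the setting of Theorem 4, let $\sqrt{L/m}\le\eta\le1/40$, and let $W$ be any weights computed from $T$. There is a sequential mechanism for $A_\star=0$ under which, with probability at least $1/3$,
$$\operatorname{imb}(W)>\eta\qquad\text{or}\qquad|[W,\epsilon]|\ge\frac{c\tau}{\eta\sqrt{mL}} .$$

In particular, consider the estimator of Wang et al. (2021) with radius $\beta=\tau$, no nuclear-norm penalty, and Frobenius budget at least $2\sqrt{N/p}$. If $m\ge CL^{11}$, there is a sequential mechanism under which its mean squared error exceeds $c\tau^2/L^5$ with probability at least $1/4$.

This does not contradict their theorem, which excludes feedback.

To identify the source of the difficulty, we record a benchmark. It combines the method of conditional expectations with online weighting in the spirit of Deshpande et al. (2018).

**Proposition 1.** Suppose Assumption 1 holds, the mechanism is sequential, and its order of visits is recorded. Then $\theta$ can be estimated with expected error at most $C(\beta\sqrt{L/m}+\tau/m)$ over the max-norm ball of radius $\beta$. Under the conditions of Theorem 2 with bounded $\nu$, it can be estimated with error $O_P(\tau L^{3/2}/m)$.

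The mechanisms in Theorem 4 are sequential. So the gap between $m^{-1/4}$ and $m^{-1/2}$ comes entirely from losing the order.

The likelihood of $A_\star$ does not depend on that order. Theorem 4 therefore applies, even when the order is recorded, to every procedure that uses the data only through this likelihood. Examples are penalized maximum likelihood and Bayesian imputation that ignores the mechanism. This parallels the phenomenon of Robins and Ritov (1997), except that here the better procedure knows only a floor on the observation probabilities.

---

# Supplementary Material

## A Proof of Lemma 1

**A fixed direction.** Fix a matrix $\Lambda$ and index entries by $e$. Let $\widetilde{\mathsf E}$ denote expectation under the product law that tilts each $\epsilon_e$ by $e^{\Lambda_e\epsilon_e}/\mathsf Ee^{\Lambda_e\epsilon_e}$. Since $q_t$ ignores the entries outside $t$,
$$\mathsf E\prod_{e:T_e=1}\frac{e^{\Lambda_e\epsilon_e}}{\mathsf Ee^{\Lambda_e\epsilon_e}}
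=\sum_t\mathsf E\Big[q_t(Y)\prod_{e:t_e=1}\frac{e^{\Lambda_e\epsilon_e}}{\mathsf Ee^{\Lambda_e\epsilon_e}}\Big]
=\sum_t\widetilde{\mathsf E}\,q_t(Y)=1 .$$
Put $S_\Lambda=\sum_eT_e\Lambda_e\epsilon_e$ and $v_\Lambda=\|T\circ\Lambda\|_F$. Applying the identity to $s\Lambda$ and using Markov's inequality gives
$$\Pr\big(sS_\Lambda>s^2\tau^2v_\Lambda^2/2+x\big)\le e^{-x}.\tag{5}$$

**Part (a).** We may assume $R\le n$ and $|D|=1$, so that $\|D\|_\infty\le n$.

A matrix of rank at most $R$ with entries bounded by $n^3$ has two factors with $R$ columns and entries bounded by $n^2$. Rounding these factors to multiples of $n^{-11}$ changes each entry of the product by at most $n^{-7}$. Since $\phi$ is 1-Lipschitz and bounded by 1, the matrices $\Lambda=\phi(F)\circ D$ have a deterministic $2n^{-6}$-net in $\|\cdot\|_\infty$ of size $e^{CRnL}$.

Apply (5) with $x=C'RnL$ to every net point, every $R\le n$, and every $s=\pm2^j/\tau$ with $|j|\le CL$. Take a union bound, and choose $|s|\tau$ within a factor 2 of $\sqrt x/(v_\Lambda+1)$. On the net this yields
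$$|S_\Lambda|\le C\tau\sqrt{RnL}\,(v_\Lambda+1).$$
The bound extends to all $\Lambda$ on the event $\|\epsilon\|_\infty\le n\tau$. The total failure probability is below $1/(2n)$.

For $W=p^{-1}T\circ\phi(F)$ we have $[W\circ D,\epsilon]=S_\Lambda/(pN)$ and $v_\Lambda^2\le pN[W,D^{\circ2}]$. Since $pN\ge1$ and $n/(pN)\le2/m$, inequality (2) follows. It passes to averages of simple matrices by concavity of the square root.

**Part (b).** Write $D=GH^\top$ with $|G|_4|H|_4=\|D\|_{(4)}$. For independent standard Gaussian vectors $\xi_1,\dots,\xi_R$, put
$$\widetilde D=R^{-1}\sum_l(G\xi_l)(H\xi_l)^\top,$$
where $G\xi_l$ and $H\xi_l$ are ordinary products. This matrix has rank at most $R$ and mean $D$. Its $(i,j)$ entry has variance at most $2\|G_i\|^2\|H_j\|^2/R$.

For $W\in\mathcal P$, the Cauchy–Schwarz inequality gives
$$|[W,xy^\top]|\le2|x|_2|y|_2 .\tag{6}$$
Hence
$$\mathsf E_\xi[W,\widetilde D^{\circ2}]\le[W,D^{\circ2}]+4\|D\|_{(4)}^2/R,\qquad \mathsf E_\xi|\widetilde D|^2\le|D|^2+2\|D\|_{(4)}^2/R .$$
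Apply (a) to $\widetilde D$ and average over the $\xi_l$. ∎

## B Proofs of Theorems 1, 2 and 3

Write $W^0=T^0/p$. Under Assumption 2, let $\mathcal U$ and $\mathcal V$ be the spans of the $u_k$ and the $v_k$.

**Lemma S1.** With probability at least $1-1/(2n)$, we have $W^0\in\mathcal P$ and $\operatorname{imb}(W^0)\le\eta_0$. Under Assumption 2, on the same event,
$$|(W^0-J)(v\circ v')|_\infty\le\nu\eta_0\quad\text{for all }v,v'\in\mathcal V\text{ with }|v|_2,|v'|_2\le1,\tag{7}$$
and the transposed statement holds for $\mathcal U$.

*Proof.* Chernoff's bound controls the row and column averages. The matrix $W^0-J$ is a sum of independent terms of norm at most $1/p$, with variance parameter at most $N/m$. Fact 3 then bounds the imbalance.

For (7), put $V_j=(v_k(j))_k$ and apply Fact 3, for each $i$, to $n_2^{-1}\sum_j(W^0_{ij}-1)V_jV_j^\top$. The norms of the terms and the variance parameter are both at most $\nu/m$. ∎

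In the rest of this section we work on the event where Lemmas 1 and S1 hold. All remaining arguments are deterministic, so they apply to data-dependent test sets.

**Lemma S2.** Suppose $|[W^0-J,X]|\le\eta$ for all $X\in\mathcal X$. Then the output $\widehat W$ of Algorithm 1 lies in $\mathcal P$ and is an average of $R$-simple matrices, with $R=\lceil CL/\eta^2\rceil$. Moreover, $|[\widehat W-J,X]|\le9\eta$ for all $X\in\mathcal X$.

*Proof.* The row and column constraints in Step 2 hold strictly at $W=0$. So they have Lagrange multipliers $\lambda_i,\lambda'_j\ge0$. Maximizing the Lagrangian entry by entry gives
$$W_t=p^{-1}T\circ\phi(F),\qquad F_{ij}=(L/\eta)\big(\widetilde X_{t,ij}-\lambda_i-\lambda'_j\big).$$
Thus $\operatorname{rank}F\le R$.

We have $\|\widetilde X_t\|_\infty\le3n$ and $p\ge1/n$. If $\lambda_i>0$, then row $i$ has average 2, so some $F_{ij}\ge\log p\ge-L$. This forces $\lambda_i\le3n+1$, and the same holds for $\lambda_j'$. Since $L/\eta\le n$, we get $\|F\|_\infty\le n^3$. Hence $W_t$ is $R$-simple.

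For $0\le w\le1/p$ we have $0\le w(1-\log(pw))\le wL+1$. The entropy term in Step 2 therefore lies in $[0,3\eta]$ on $\mathcal P$. By (6), $|[W,X_t-\widetilde X_t]|\le2\eta$ for every $W\in\mathcal P$. Comparing $W_t$ with the feasible point $W^0$ gives
$$[W_t,X_t]\ge[W_t,\widetilde X_t]-2\eta\ge[W^0,\widetilde X_t]-5\eta\ge[W^0,X_t]-7\eta\ge[J,X_t]-8\eta .$$
The regret bound now gives $[J-\widehat W,X]\le9\eta$ for all $X\in\mathcal X$. The symmetry of $\mathcal X$ completes the proof. ∎

**Proof of Theorem 1.** Lemma S2 applies to $\mathcal X_0$ and bounds the imbalance. If $\|D\|_{\max}\le1$, then $[\widehat W,D^{\circ2}]\le2$ and $|D|\le\|D\|_{(4)}\le1$. Lemma 1(b) gives the second bound. ∎

The next two lemmas concern one iteration of Algorithm 2, started from $|B-A_\star|\le\rho$. Let $\tilde u_l$ and $\tilde v_l$ be the projections of $\hat u_l$ and $\hat v_l$ onto $\mathcal U$ and $\mathcal V$.

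**Lemma S3.** We have $|\bar u_l-\tilde u_l|_2\le2\delta_l$, $|\bar v_l-\tilde v_l|_2\le2\delta_l$, and $A_\star\in B_0+8\nu^3\rho\,\mathcal D$.

*Proof.* Every $x$ in $\mathcal U$ or $\mathcal V$ satisfies $|x|_\infty\le\sqrt\nu|x|_2$. Since $s_l\hat u_l=B\hat v_l$ is within $\rho$ of $A_\star\hat v_l\in\mathcal U$,
$$|\hat u_l-\tilde u_l|_2\le\min(1,\rho/s_l)\le2\delta_l .$$
Clipping is projection onto a cube that contains $\tilde u_l$. So $\bar u_l$ is within $2\delta_l$ of both $\hat u_l$ and $\tilde u_l$. The same holds for $\bar v_l$. Also,
$$|A_\star^\top\hat u_l|_2,\ |A_\star\hat v_l|_2\le s_l+\rho=\rho/\delta_l .\tag{8}$$

Define $Px=\sum_l\langle\hat u_l,x\rangle\bar u_l$ and $P'y=\sum_l\langle\hat v_l,y\rangle\bar v_l$. Let $\widehat P$ be the orthogonal projection onto the span of the $\hat u_l$. These maps act on matrices column by column.

The matrix $\widehat PB$ is a best rank-$r$ approximation of $B$, so $|(I-\widehat P)A_\star|\le2\rho$. With (8), this gives
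$$|(I-P)A_\star|\le2\rho+\sum_l2\delta_l\cdot\frac{\rho}{\delta_l}\le4\nu\rho .\tag{9}$$
For $x\in\mathcal U$ we also have
$$|(I-P)x|_\infty\le(\sqrt\nu+\sqrt{r\nu})|x|_2\le2\nu|x|_2 .\tag{10}$$
The transposed bounds hold for $P'$.

Now $A_\star-B_0$ has the form (4), with
$$g_l=A_\star^\top\hat u_l-s_l\bar v_l,\qquad h_l=(I-P)A_\star\hat v_l,\qquad Z=\sum_k\sigma_k\,\big((I-P)u_k\big)\big((I-P')v_k\big)^\top .$$
We bound the three parts in turn.

* We have $|g_l|_2\le\rho+2s_l\delta_l\le3\rho$. By (8), $|g_l|_\infty\le2\sqrt\nu\rho/\delta_l$.
* By (8)–(10), $|h_l|_2\le4\nu\rho$ and $|h_l|_\infty\le2\nu\rho/\delta_l$.
* Since $\sigma_ku_k=A_\star v_k$ and $|x|_4^2\le|x|_2|x|_\infty$, (9) and (10) give $\sigma_k|(I-P)u_k|_4^2\le8\nu^2\rho$. The same bound holds for $(I-P')v_k$. Summing over $k$ gives $\|Z\|_{(4)}\le8\nu^3\rho$.

These bounds prove the inclusion. ∎

**Lemma S4.** If $\eta\ge11\eta_0$, the weights from Step 2 of Algorithm 2 satisfy, for all $D\in\mathcal D$,
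$$|[\widehat W-J,D^{\circ2}]|\le C\nu^5\sqrt\eta,\qquad|[\widehat W\circ D,\epsilon]|\le\frac{C\nu^{3/2}\tau L}{\eta\sqrt m}.$$

*Proof.* The second part of (3) has rank at most $2r^2\le\eta^{-2}$ and entries bounded by $n$. So (3) defines a test set.

We check the hypothesis of Lemma S2. By Lemma S3,
$$|\bar v_l\circ\bar v_{l'}-\tilde v_l\circ\tilde v_{l'}|_2\le4\sqrt\nu\,(\delta_l\vee\delta_{l'}).$$
Use (7) for $\tilde v_l\circ\tilde v_{l'}$ and the bound on $\operatorname{imb}(W^0)$ for the difference. This gives
$$\big|[W^0-J,\,y_{ll'}(\bar v_l\circ\bar v_{l'})^\top]\big|\le\nu\eta_0|y_{ll'}|_1+4\sqrt\nu\,\eta_0(\delta_l\vee\delta_{l'})|y_{ll'}|_2\le5\nu\eta_0 .$$
The column terms are handled in the same way. Summing, $|[W^0-J,X]|\le11\eta_0$ on the test set, and Lemma S2 applies.

Put $M=\widehat W-J$. As an averaging operator, $M$ has norm at most $9\eta$ for $|\cdot|_2$ and at most 3 for $|\cdot|_\infty$. By the Riesz–Thorin theorem, its norm for $|\cdot|_4$ is at most $\sqrt{27\eta}$. The same holds for $M^\top$.

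Expanding $D^{\circ2}$ from (4) gives at most $9\nu^2$ products. Up to transposition they are of four kinds, and we bound the pairing of each with $M$.

1. The product $(h_l\circ h_{l'})(\bar v_l\circ\bar v_{l'})^\top$ is $\nu^3$ times a test matrix, because $h_l\circ h_{l'}$ satisfies both constraints on $y_{ll'}$. The pairing is at most $9\nu^3\eta$.
2. The product $(h_l\circ\bar u_{l'})(\bar v_l\circ g_{l'})^\top$ has nuclear norm at most $\nu\sqrt N$. The pairing is at most $9\nu\eta$.
3. Write $Z=GH^\top$ with $|G|_4|H|_4\le1$. The factors with rows $G_i\otimes G_i$ and $H_j\otimes H_j$ show that $\|Z^{\circ2}\|_*\le\sqrt N$. The pairing is at most $9\eta$.
4. For $(h_l\bar v_l^\top)\circ Z$, write $Z=\mathsf E\,xy^\top$ with $x=G\xi$ and $y=H\xi$ as in Section A. Then $\mathsf E|x|_4|y|_4\le\sqrt3$. By Hölder's inequality,
$$\big|[M,(h_l\circ x)(\bar v_l\circ y)^\top]\big|\le|h_l|_2\,|x|_4\,|M(\bar v_l\circ y)|_4\le\sqrt{27\nu\eta}\,|x|_4|y|_4 .$$
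The pairing is at most $9\sqrt{\nu\eta}$.

Summing proves the first claim.

For the second claim, each of the $2r$ rank-one terms $D'$ in (4) has $[\widehat W,D'^{\circ2}]\le2\nu$ and $|D'|\le\sqrt\nu$. By (6), $[\widehat W,Z^{\circ2}]\le2$. Apply Lemma 1(a) to the rank-one terms and Lemma 1(b) to $Z$. ∎

**Proof of Theorem 2.** The condition on $m$ ensures $\eta\ge11\eta_0$. We show that every iteration preserves $|B-A_\star|\le\rho$, which holds at the start.

Let $\Delta$ be the error of the new minimizer. By Lemma S3, $A_\star$ is feasible. Therefore $\Delta\in16\nu^3\rho\,\mathcal D$, and comparing risks gives
$$[\widehat W,\Delta^{\circ2}]\le2[\widehat W\circ\Delta,\epsilon].\tag{11}$$
Lemma S4 yields
$$|\Delta|^2\le C\nu^{11}\sqrt\eta\,\rho^2+\frac{C\nu^{9/2}\tau L}{\eta\sqrt m}\,\rho .$$
For small $c_1$, the first term is at most $\rho^2/8$. For large $C_1$ and $\rho\ge\rho_*$, so is the second. Hence $|\Delta|\le\rho/2$.

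The algorithm stops after at most $1+\log_2(1+\alpha/\rho_*)$ iterations, and then $|\widehat A-A_\star|\le\rho_*$. ∎

**Proof of Theorem 3.** (i) The error equals $[\widehat W-J,Q\circ A_\star]+[\widehat W\circ Q,\epsilon]$. Apply (1) and Theorem 1.

(ii) Put $\Delta=\widehat A-A_\star$ and $x^2=[\widehat W,\Delta^{\circ2}]$. By (1), $|\Delta|^2\le x^2+36\eta\beta^2$. Inequality (11) holds here too. With $R$ from Lemma S2, Lemma 1(b) gives $x^2\le C\kappa_R(x+\sqrt\eta\,\beta)$. Hence $x^2\le C(\kappa_R^2+\eta\beta^2)$, which proves the claim.

(iii) We test on the entries where two candidates disagree, an idea also used by Amortila et al. (2024). Put $R=\lceil\sqrt m\rceil+1$. Let $\check A$ be any matrix in the ball for which (2) holds with $Y-\check A$ in place of $\epsilon$, for all $R$-simple $W$ and all $D$ of rank at most $R$. This condition involves only observed entries, and $A_\star$ satisfies it.

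Put $\Delta=\check A-A_\star$ and $t=C\beta\sqrt{L/R}$. By Fact 1 there is $D$ of rank at most $R-1$ with $\|D-\Delta\|_\infty\le t$. If $t\ge2\beta$, we may take $D=0$. The weights
$$W^\pm=p^{-1}T\circ\phi\big(L(\pm D/t-3J)\big)$$
are $R$-simple.

Where $|D_e|\ge2t$, we have $D_e\Delta_e\ge D_e^2/2$. Elsewhere $W_e^\pm\le1$ and $D_e\Delta_e\ge(D_e^2-t^2)/2$. So $x_\pm^2=[W^\pm,D^{\circ2}]$ satisfies
$$(x_\pm^2-t^2)/2\le[W^\pm\circ D,\Delta]\le2\kappa_R(x_\pm+|D|).$$
Where $|D_e|\ge3t$, one of $W_e^\pm$ equals $T_e/p\ge W_e^0$. Therefore $[W^0,D^{\circ2}]\le x_+^2+x_-^2+18t^2$. Applying (1) to $W^0$ gives
$$|\Delta|^2\le[W^0,\Delta^{\circ2}]+4\eta_0\beta^2\le C\big(t^2+\kappa_R^2+\kappa_R|\Delta|+\eta_0\beta^2\big).$$
Solving for $|\Delta|$ proves the claim. ∎

## C Proofs of Theorem 4, Corollary 1 and Proposition 1

**Proof of Theorem 4.** Assume $n_2\le n_1$; otherwise transpose the construction. Split the columns into $R$ groups of size $b=\lfloor n_2/R\rfloor$. A *cell* is the intersection of a row with a group. The matrix will be constant, equal to $a$ or $-a$, on each cell. Leftover entries are zero and are observed with probability $p$.

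Such a matrix has the stated rank and max norm. The cells cover at least half of it, and $k=pb$ satisfies $L\le k\le m/R$.

*The mechanism.* Let $f_\pm$ be the densities of $\mathcal N(\pm a,\tau^2)$. Under hypothesis $H_-$, the cells are independently positive with probability $2/5$ and negative otherwise. Entries of negative cells are observed with probability $p$. A positive cell is treated as follows.

1. Label each entry early or late by a fair coin.
2. Observe each early entry with probability $p$. Compute $\ell=\prod(2f_-(y)/f_+(y)-1)$ over the values $y$ seen.
3. With probability $\psi=\min\{1,\max\{0,\ell/2\}\}$, observe the late entries at rate $3p$. Otherwise observe them at rate $p$.

Hypothesis $H_+$ is the mirror image, with all signs reversed. For each fixed matrix, these are sequential mechanisms.

*The law of one cell.* For a subprobability density $f$, let $\mathsf P[f]$ be the law under which each entry is independently observed with density $f$ and is otherwise missing.

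First replace $\psi$ formally by $\ell/2$. Multiplication by $\ell$ changes the density of an early observed entry from $\frac p2f_+$ to $\frac p2(2f_--f_+)$, and preserves the product form. A late observed entry has density $\frac p2f_+$ or $\frac{3p}2f_+$. The labels are not recorded, so these densities add, to $pf_-$ or $p(f_++f_-)$ respectively.

A positive cell therefore has the signed law
$$\mathsf P[pf_+]-\tfrac12\mathsf P[pf_-]+\tfrac12\mathsf P[p(f_++f_-)].$$
Mixing with the negative cells gives the probability law
$$\tfrac25\mathsf P[pf_+]+\tfrac25\mathsf P[pf_-]+\tfrac15\mathsf P[p(f_++f_-)].\tag{12}$$
This law is symmetric, so it also arises under $H_+$.

*The error from clipping.* The true law of a cell differs from (12) in $L^1$ by at most
$$2\mathsf E|\psi-\ell/2|=\mathsf E(\ell-2)_++\mathsf E\ell_- .$$
Put $s=2a/\tau$, so that $s^2\le1/(400kL)$. Under $f_+$, the ratio $\zeta=f_-/f_+$ satisfies $\log\zeta\sim\mathcal N(-s^2/2,s^2)$. Hence $\Pr(\zeta<1/2)\le e^{-1/(8s^2)}\le n^{-50}$.

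We have $|2\zeta-1|\le\zeta^2$ when $\zeta\ge1/2$, and $|2\zeta-1|\le1$ otherwise. With $w=10L$,
$$\mathsf E|2\zeta-1|^w\le e^{2w^2s^2}+n^{-50}\le1+L/k+n^{-50}.$$
By independence over the $b$ entries,
$$\mathsf E|\ell|^w\le\big(1+\tfrac p2(L/k+n^{-50})\big)^b\le n .$$
Therefore $\mathsf E(\ell-2)_+\le2^{1-w}n\le n^{-5}$. Since $\Pr(\ell<0)\le n^{-49}$, the Cauchy–Schwarz inequality gives $\mathsf E\ell_-\le n^{-5}$.

There are at most $n^2$ independent cells. So the laws of the data under $H_+$ and $H_-$ are within $2n^{-3}$ in total variation.

*Conclusion.* Under $H_\pm$, a cell value has mean $\pm a/5$. By Chebyshev's inequality, $\pm\theta\ge a/20$ with probability at least $1-100/n_1$. Under one of the hypotheses, $\hat\theta$ fails to have the corresponding sign with probability at least $1/2-n^{-3}$. Under that hypothesis, the error is at least $a/20$ with probability at least $1/3$. Some matrix in the support of the prior attains this probability. ∎

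**Proof of Corollary 1.** Apply Theorem 4 to $\hat\theta=[W,Y]$, with $R=\lfloor(40\eta)^{-2}\rfloor$ and the largest permitted $a$. Then $a\ge c\tau/(\eta\sqrt{mL})$.

If $\operatorname{imb}(W)\le\eta$, then (1) gives $|[W-J,A_\star]|\le a/40$. An error of at least $a/20$ then forces $|[W,\epsilon]|\ge a/40$. For the fixed matrix supplied by Theorem 4, the mechanism is a function of the observed noise. The same joint law of $(T,\epsilon)$ is therefore produced by a sequential mechanism for the zero matrix. This proves the first claim.

For the second claim, consider the inverses of the conditional observation probabilities of these mechanisms. With probability $1-O(1/n)$, these weights have Frobenius norm at most $2\sqrt{N/p}$ and, by Fact 3, imbalance at most $\eta=C\sqrt{L/m}$. They are feasible for the program of Wang et al. (2021). So its solution $W$ also has imbalance at most $\eta$.

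Hence, with probability at least $1/4$,
$$\operatorname{imb}(W)\le\eta,\qquad |[W,\epsilon]|\ge b_0:=c\tau/L,\qquad \|\epsilon\|_\infty\le3\tau\sqrt L .$$
Since $[W,J]\le2$, comparing the minimizer $\widehat A$ with $\pm(b_0/2)J$ gives
$$b_0^2/2\le2[W\circ\widehat A,\epsilon]\le C\tau\sqrt L\,[W,\widehat A^{\circ2}]^{1/2}.$$
By (1), $|\widehat A|^2\ge c\tau^2/L^5-\eta\tau^2$. The condition on $m$ completes the proof. ∎

**Proof of Proposition 1.** We build a submask $S\le T$ in the order of visits and put $W=S/p$.

Let $\Phi$ be the expected final value of $\operatorname{imb}(W)$ if all undecided entries of $S$ were independent Bernoulli$(p)$ variables. For the current entry, write $\Phi=p\Phi_1+(1-p)\Phi_0$ according to whether it is kept. Keep the entry exactly when it is observed and $\Phi_1\le\Phi_0$.

The entry is observed with conditional probability at least $p$, so $\Phi$ is a supermartingale. Integrating the tail bound in Fact 3 gives
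$$\mathsf E\operatorname{imb}(W)\le\mathsf E\operatorname{imb}(W^0)\le C\sqrt{L/m}.$$

Each $S_e$ is decided before $\epsilon_e$ is revealed. So $[W,\epsilon]$ is a martingale sum, with variance at most $\tau^2\mathsf E[W,J]/(pN)\le C\tau^2/m^2$. By (1), the estimator $[W,Y]$ proves the first claim.

For the second claim, let $\widehat A_r$ be a best rank-$r$ approximation of the output of Algorithm 2. The estimator $[J,\widehat A_r]+[W,Y-\widehat A_r]$ has error at most
$$2\sqrt{2r}\,\operatorname{imb}(W)\,|\widehat A-A_\star|+|[W,\epsilon]| .$$
Theorem 2 completes the proof. ∎

## D Useful Results

**Fact 1** (Johnson and Lindenstrauss, 1984). Given $n$ vectors and $0<\eta\le1$, a scaled Gaussian map into $\lceil C\eta^{-2}\log n\rceil$ dimensions preserves every pairwise inner product $x^\top y$ to within $\eta\|x\|\|y\|$, with probability at least $1/2$. The property can be checked, and the map redrawn until it holds.

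**Fact 2** (Zinkevich, 2003). Let a compact convex set in a Euclidean space have diameter $D_0$. Consider any sequence of $k$ linear payoffs whose gradients have norm at most $G_0$. Projected gradient ascent with step size $D_0/(G_0\sqrt k)$ has average regret at most $D_0G_0/\sqrt k$ against every fixed point of the set.

**Fact 3** (Tropp, 2011). Let $Z_t$ be $d_1\times d_2$ martingale differences with $\|Z_t\|\le U$. Suppose $\sum_t\mathsf E_{t-1}Z_tZ_t^\top$ and $\sum_t\mathsf E_{t-1}Z_t^\top Z_t$ have spectral norm at most $v$ almost surely. Then, for all $x>0$,
$$\Pr\Big(\Big\|\sum_tZ_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Ux/3}\Big).$$
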